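\documentclass[conference,10pt,onecolumn]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\C}{{\mathcal C}}
\newcommand{\A}{{\mathcal A}}
\newcommand{\B}{{\mathcal B}}
\newcommand{\ff}{{\mathbb F}}
\newcommand{\E}{{\mathbb E}}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Tighter Distance Bounds for Linear Batch Codes\\ with Restricted Query Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A linear batch code of dimension $k$ that serves $t\ge2$ requests, reading at most $r$ symbols for each, falls short of the Singleton bound. Zhang and Skachek showed that the penalty is at least about $\frac{t-1}{t}\cdot\frac kr$. We strengthen their bound for linear codes over any field, without assuming systematic encoding. An explicit bound contains theirs and limits the rate to $\prod_{m=2}^t(1-\frac1{mr})$. For fixed $t\ge3$ and $r,k/r\to\infty$, we obtain a larger penalty at every positive rate. It is optimal to first order for rates below $1/t$ (over large fields), and for rates tending to one, where it is $t$ times the earlier penalty. For $t=2$ and $r\to\infty$, the best rate is $1-(\frac23+o(1))/r$.
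\end{abstract}

\section{Introduction}

Batch codes were introduced in~\cite{Ishai} to spread simultaneous read requests evenly over servers. They are closely related to codes for private information retrieval (PIR codes)~\cite{FVY}. Zhang and Skachek~\cite{ZS} studied batch codes in which each of the $t$ requests reads at most $r$ symbols. Their main theorem states that such a linear code, of length $n$ and dimension $k$, has minimum distance
\begin{equation}
d\le n-k+1-(t-1)\left(\left\lceil\frac{k}{rt-t+1}\right\rceil-1\right).
\label{eq:zs}
\end{equation}
We call $n-k+1-d$ the \emph{penalty} of the code. For large $r$ and $k/r$, (\ref{eq:zs}) gives a penalty of about $\frac{t-1}{t}\cdot\frac kr$.

To our knowledge, (\ref{eq:zs}) is still the best alphabet-independent distance bound for these codes, up to additive refinements in~\cite{ZS}. Thomas and Skachek~\cite{TS} gave an alphabet-dependent version. For $t=2$ they placed the least redundancy between $\lceil k/(2r-1)\rceil$ and $\lceil k/r\rceil$. The survey~\cite{Survey} asks whether non-systematic batch codes can outperform systematic ones. The recent works~\cite{BGNY,OHRS} treat more demanding request models.

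More is known about codes with locality and availability, in which the recovered symbol is itself a code symbol. For systematic codes, the penalty is at least about $k/r$~\cite{GHSY,RPDV,WZ}. When all code symbols have availability, Tamo, Barg and Frolov~\cite{TBF} proved a product bound on the rate. Balaji and Kumar~\cite{BK} improved the distance bounds, and sharpened the rate bound for regular parity-check matrices. These results do not cover general batch codes. In fact, the codes in Example~\ref{ex:theta} and Theorem~\ref{thm:tight} have a penalty smaller than $k/r$ by a constant factor.

In this work, we prove the following for linear batch codes over any field, systematic or not.
\begin{itemize}
\item Theorem~\ref{thm:explicit} is an explicit bound for all $t\ge2$ that contains~(\ref{eq:zs}). Its rate bound is strictly better whenever $r\ge2$ and $t\ge3$.
\item Theorem~\ref{thm:two} uses requests for two different symbols. Together with a construction, it shows that for $t=2$ and $r\to\infty$ the best rate is $1-(\frac23+o(1))/r$.
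\item Theorem~\ref{thm:main} is our main result. For fixed $t\ge3$, with $r\to\infty$, $k/r\to\infty$ and $k/n\to R\in(0,1]$, the penalty is at least $(\Phi_t(R)-o(1))k/r$, where
\begin{equation}
\Phi_t(R)\triangleq(t-1)\min\left\{\frac{L(R)}{t},\;1-e^{-L(R)/(t-1)}\right\},\qquad L(R)\triangleq\frac1R\ln\frac1{1-R},
\label{eq:phi}
\end{equation}
and $L(1)=\infty$. We have $\Phi_t(R)>\frac{t-1}t$ for all $R$, and $\Phi_t(1)=t-1$. The constant is optimal for $R=1$ and, over large fields, for all $R<1/t$.
\end{itemize}
We do not determine the optimal constant for $1/t\le R<1$. We also claim no new order of magnitude for the rate when $r$ is fixed and $t\to\infty$, where bounds for locally decodable codes apply~\cite{KT,KdW}.

\section{Notation}

Let $\ff$ be a finite field and $[n]\triangleq\{1,\dots,n\}$. The support of a subspace $W\subseteq\ff^n$ is the union of the supports of its words. For $U\subseteq[n]$, we write $W(U)$ for the space of words of $W$ supported in $U$. Subspaces are \emph{independent} if their sum is direct.

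\begin{definition}[\cite{ZS}]
A \emph{linear $(k,n,r,t)$ batch code} $\C$ encodes $x\in\ff^k$ linearly into $y\in\ff^n$ so that the following holds. For every multiset $\{i_1,\dots,i_t\}$ of indices in $[k]$, there are disjoint sets $S_1,\dots,S_t\subseteq[n]$ of size at most $r$ such that $y|_{S_\ell}$ determines $x_{i_\ell}$.
\end{definition}

By linearity, $y|_S$ determines $x_i$ if and only if $x_i=\langle w,y\rangle$ identically for some $w$ supported in $S$. We call $w$ a \emph{recovery vector} of $x_i$. Two recovery vectors of one symbol differ by a word of $\C^\perp$. Recovery vectors of distinct symbols are linearly independent modulo $\C^\perp$.

For each $i$, fix recovery vectors $w_{i,1},\dots,w_{i,t}$ with disjoint supports $S_{i,1},\dots,S_{i,t}$ of size at most $r$. For a set $T\subseteq[t]$ of size $\beta$, the space
$$\Big\{\sum_{\ell\in T}\lambda_\ell w_{i,\ell}\;:\;\sum_{\ell\in T}\lambda_\ell=0\Big\}\subseteq\C^\perp$$
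is called a \emph{$\beta$-bundle}. It has dimension $\beta-1$ and support size at most $\beta r$. The $t$-bundle of $x_i$ is denoted by $V_i$. Except for Theorem~\ref{thm:two}, our upper bounds use only these vectors, so they also hold for linear PIR codes.

The next observation goes back to~\cite{GHSY}.

\begin{lemma}\label{lem:dist}
If $|U|-\dim\C^\perp(U)<k$, then $d\le n-k+1-\dim\C^\perp(U)$.
\end{lemma}

\begin{proof}
The projection of $\C$ on $U$ has dimension $|U|-\dim\C^\perp(U)$. Enlarge $U$ to a set $U'$ for which this dimension is $k-1$. Some nonzero codeword vanishes on $U'$, and $|U'|\ge k-1+\dim\C^\perp(U)$.
\end{proof}

\section{Upper Bound for All Parameters}

In this section, we find many independent bundles and then select some whose supports overlap. A similar passage from dimension to distance is used for codes with locality in~\cite{BK,PLK}. For $2\le\beta\le t$, put
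$$\Pi_\beta\triangleq\prod_{m=\beta}^t\frac{mr}{mr-1}.$$
The following lemma is a non-systematic counterpart of the product bound of~\cite{TBF}. Its proof uses random subsets, as in~\cite{KT}, and the Margulis--Russo formula for the derivative of an expectation.

\begin{lemma}\label{lem:product}
If a subspace $W\subseteq\C^\perp$ contains a nonzero word of every $\beta$-bundle, then $|\supp W|\ge\dim W+k$ and $\dim W\ge k(\Pi_\beta-1)$.
\end{lemma}

\begin{proof}
Let $I(U)$ be the set of $i$ such that $U$ contains at least $\beta$ of the sets $S_{i,\ell}$. For $i\in I(U)$, the space $W(U)$ contains a nonzero combination of the $w_{i,\ell}$. Their supports are disjoint, so one of them is supported in $\supp W(U)$. These vectors, one for each $i\in I(U)$, are independent modulo $W(U)$. Hence
\begin{equation}
|\supp W(U)|\ge\dim W(U)+|I(U)|.
\label{eq:supp}
\end{equation}
The first claim is the case $U=[n]$.

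Now let $U$ contain each coordinate independently with probability $p$, and put $f(p)=\E\dim W(U)$. Then
$$pf'(p)=\E\sum_{j\in U}\big(\dim W(U)-\dim W(U\setminus\{j\})\big)=\E|\supp W(U)|.$$
Let $Z$ be the $\beta$-th smallest of $t$ independent uniform points in $[0,1]$. For fixed $i$, the events $S_{i,\ell}\subseteq U$ are independent and have probability at least $p^r$. Thus $\Pr(i\in I(U))\ge\Pr(Z\le p^r)$, and~(\ref{eq:supp}) gives $(f(p)/p)'\ge k\Pr(Z\le p^r)/p^2$. Since $f\ge0$,
$$\dim W=f(1)\ge k\int_0^1\frac{\Pr(Z\le p^r)}{p^2}\,dp=k\big(\E Z^{-1/r}-1\big).$$
The variable $Z$ has the beta distribution with parameters $(\beta,t-\beta+1)$, so
$$\E Z^{-1/r}=\frac{\Gamma(\beta-1/r)\,\Gamma(t+1)}{\Gamma(\beta)\,\Gamma(t+1-1/r)}=\Pi_\beta .$$
\end{proof}

For integers $1\le s\le N$, let $h_{N,s}(m)=1-\binom{N-m}{s}/\binom Ns$ for $m=0,\dots,N$. Extend this function linearly between the integers, and by $1$ beyond $N$. Its increments $\binom{N-m-1}{s-1}/\binom Ns$ do not increase with $m$. It is therefore concave and nondecreasing, and $h_{N,s}(m)\le ms/N$.

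\begin{theorem}\label{thm:explicit}
Consider a linear $(k,n,r,t)$ batch code and an integer $2\le\beta\le t$. Put
$$N=\left\lceil\max\left\{\frac{k}{r\beta-\beta+1},\;\frac{k(\Pi_\beta-1)}{\beta-1}\right\}\right\rceil .$$
Then $n-k\ge(\beta-1)N$. Moreover,
\begin{equation}
d\le n-k+1-(\beta-1)s
\label{eq:explicit}
\end{equation}
for every $s\in[N]$ that satisfies $n\,h_{N,s}(\beta rN/n)<k+(\beta-1)s$.
\end{theorem}

\begin{proof}
Take a maximal independent family of $\beta$-bundles, with $N'$ members and sum $W$. By maximality, Lemma~\ref{lem:product} applies to $W$. Since $\dim W=(\beta-1)N'$ and $|\supp W|\le\beta rN'$, it gives $N'\ge N$. This proves the first claim.

Keep $N$ of the bundles, and let $m_j$ of their supports contain the coordinate $j$. Then $\sum_jm_j\le\beta rN$. Choose $s$ of these bundles uniformly at random, and let $U$ be the union of their supports. By concavity,
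$$\E|U|=\sum_jh_{N,s}(m_j)\le n\,h_{N,s}(\beta rN/n).$$
So some choice has $|U|<k+(\beta-1)s$, while $\dim\C^\perp(U)\ge(\beta-1)s$. Apply Lemma~\ref{lem:dist}.
\end{proof}

Since $n\,h_{N,s}(\beta rN/n)\le\beta rs$, every $s<k/(r\beta-\beta+1)$ is admissible. For $\beta=t$ this recovers~(\ref{eq:zs}). The choice $\beta=2$ gives a new rate bound.

\begin{corollary}\label{cor:rate}
For $t\ge2$, a linear $(k,n,r,t)$ batch code satisfies
$$\frac kn\le\prod_{m=2}^t\left(1-\frac1{mr}\right).$$
\end{corollary}

The rate bound implied by~(\ref{eq:zs}) is $1-\frac{t-1}{rt}$. The two expressions agree at $1/r=0$ and $1/r=1$, and for $t\ge3$ the product is strictly convex in $1/r$. Hence Corollary~\ref{cor:rate} is strictly better for all $r\ge2$ and $t\ge3$.

\begin{example}
Let $k=1000$, $n=1310$ and $r=t=5$. Then~(\ref{eq:zs}) gives $d\le123$. For $\beta=2$ we have $N=306$, and $s=208$ gives $n\,h_{N,s}(\beta rN/n)\approx1207.2<1208$. Therefore $d\le103$.
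\end{example}

For $t=2$, Corollary~\ref{cor:rate} gains nothing. We improve this case by using requests for two different symbols.

\begin{theorem}\label{thm:two}
For a linear $(k,n,r,t)$ batch code with $t\ge2$, the conclusions of Theorem~\ref{thm:explicit} also hold with $\beta=2$ and $N=\lceil 2k/(3r-1)\rceil$. In particular, $k/n\le1-\frac2{3r+1}$.
\end{theorem}

\begin{proof}
Let $W$ be spanned by all differences of two recovery vectors of weight at most $r$ of the same symbol. Choose a basis $\B$ of $W$ among these differences. It suffices to show that $|\B|\ge2k/(3r-1)$, because the lines spanned by the basis words can replace the bundles in the previous proof.

For $b\in\B$, let $P_b$ be the set of coordinates at which $b$ is the only nonzero basis word, and let $g_b=|P_b|\le2r$. On $P_b$, every word of $W$ is a multiple of $b$. Let $W^+$ be the span of $W$ and all the $w_{i,1}$. It has dimension $|\B|+k$ and the same support as $W$. Let $e_b$ be the dimension of its projection on $P_b$. We claim that
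\begin{equation}
e_b\le 2r+2-g_b.
\label{eq:eb}
\end{equation}

Say that $i$ \emph{splits} $P_b$ if $w_{i,1}$ is not a multiple of $b$ on $P_b$. If no $i$ does, then $e_b\le1$ and~(\ref{eq:eb}) holds. Suppose that $i$ splits $P_b$. On $P_b$ we have $w_{i,1}-w_{i,2}=\lambda b$, and $\lambda\ne0$ because the supports are disjoint. Hence $S_{i,1}$ and $S_{i,2}$ partition $P_b$ into two nonempty \emph{sides}, each of size at least $g_b-r$. The vector $w_{i,1}$ equals $\lambda b$ on one side and $0$ on the other. Any recovery vector of $x_i$ of weight at most $r$ differs from it on $P_b$ by a multiple of $b$, so its support contains a whole side.

If $i$ and $i'$ both split $P_b$, a request containing $i$ and $i'$ therefore shows that some side of $i$ is disjoint from some side of $i'$. Consequently, a side that is minimal under inclusion lies within one side of every split. On such a side, all words of $W^+$ are multiples of $b$. There are two disjoint minimal sides, one within each side of a given split. Thus $e_b\le2+g_b-2(g_b-r)$, which is~(\ref{eq:eb}).

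Combining $e_b\le g_b$ and~(\ref{eq:eb}) with weights $3/4$ and $1/4$ gives $e_b\le(g_b+r+1)/2$. At most $\sum_b(2r-g_b)/2$ coordinates lie in the supports of two or more basis words. Hence
$$|\B|+k\le\sum_{b\in\B}\left(\frac{2r-g_b}2+e_b\right)\le\frac{3r+1}{2}\,|\B| .$$
\end{proof}

\begin{example}\label{ex:theta}
Let $r\ge3$, and assume that the characteristic of $\ff$ does not divide $r-2$. Split $n=3r-3$ coordinates into sets $P_1,P_2,P_3$ of size $r-1$. Let the code consist of the words that have the same sum $\sigma$ on all three sets. Its dimension is $k=3r-5$.

The functionals $\sigma-y_j$ for $j\in P_1$ add up to $(r-2)\sigma$. So the functionals $\sigma-y_j$ for $j\in[n]$ span all functionals on the code, and we take $k$ independent ones as the information symbols. For $j\in P_a$, the symbol $\sigma-y_j$ is recovered from $P_a\setminus\{j\}$, and from $P_b\cup\{j\}$ for each $b\ne a$. With $\{a,b,c\}=\{1,2,3\}$, a request $(j,j')$ is served by
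\begin{itemize}
\item $P_a\setminus\{j\}$ and $P_b\cup\{j\}$, if $j'=j$;
\item $P_b\cup\{j\}$ and $P_c\cup\{j'\}$, if $j'\in P_a\setminus\{j\}$;
\item $P_a\setminus\{j\}$ and $P_b\setminus\{j'\}$, if $j'\in P_b$.
\end{itemize}
This is a $(3r-5,3r-3,r,2)$ batch code of rate $1-\frac2{3r-3}$, which nearly meets Theorem~\ref{thm:two}. For $r\ge6$, its rate exceeds $r/(r+1)$, the best rate of a systematic code~\cite{TS}. This answers the question from~\cite{Survey} for restricted query size.
\end{example}

\section{Further Improvement for Large Query Size}

In this section, $t\ge3$ is fixed and $\tau\triangleq t-1$. No constant depends on the field.

In a systematic code, each information coordinate lies in $\tau$ parity checks of weight at most $r+1$. A general batch code only provides checks of weight up to $2r$. We show that if these checks span a space of dimension $O(k/r)$, then an approximate form of the systematic structure appears after a few coordinates are deleted.

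The first lemma decomposes the checks into almost disjoint pieces. Its first step is an increment argument of the kind used for regularity lemmas. Its second step applies the sampling idea of~\cite{KT} to the pieces, in the spirit of the transposition argument of~\cite{BK}. For a family $\A$ of subspaces, let $\pi$ be the summation map on the external direct sum $\bigoplus_{A\in\A}A$. We write $|A|$ for the size of $\supp A$.

\begin{lemma}\label{lem:tiles}
For every $K_0\ge1$, $\epsilon\in(0,1)$ and function $b:\mathbb N\to(0,1]$, there is $K_1$ with the following property. Let $D_1,\dots,D_m\subseteq\ff^n$ be subspaces with support size at most $tr$, whose sum has dimension at most $K_0m/r$. Then there are an integer $K\le K_1$, a set $I\subseteq[m]$ with $|I|\ge(1-\epsilon)m$, a set $X\subseteq[n]$ with $|X|\le\epsilon m$, a family $\A$ of at most $Km/r$ subspaces of $\ff^{[n]\setminus X}$, called \emph{tiles}, and a linear map $\phi:\sum_{i\in I}D_i\to\bigoplus_{A\in\A}A$, such that:
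\begin{enumerate}
\item every tile has $\dim A\le K$ and $r/K\le|A|\le tr$;
\item the supports of two tiles share at most $b(K)r$ coordinates, and a nonzero word of a tile $A$ has at most $b(K)r$ zeros in $\supp A$;
\item $\pi\phi(c)=c$ outside $X$ for all $c\in\sum_{i\in I}D_i$;
\item for each $i\in I$, the words of $\phi(D_i)$ vanish outside a set $\A_i$ of at most $K$ tiles.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\epsilon'=\epsilon/5$, $B=2tK_0$ and $M=\lceil B/\epsilon'\rceil$. For $Q\ge K_0$, define
$$\gamma=\frac{\epsilon'}{Q},\qquad K=\left\lceil\frac{3M^2t}{\gamma\epsilon}\right\rceil,\qquad\eta=\frac{\epsilon'}{9t(K+1)MQ}.$$
Choose an integer $J$ with $(1-\eta^{M^2})^J\le\eta$, and then $\xi=\xi(Q)\in(0,b(K)]$ with $2J^2M^3\xi/\gamma\le\eta$. Note that $K\ge\max\{M,Q,1/\gamma\}$.

\smallskip\noindent\textbf{Step 1: the tiles.}
A \emph{cover} is a family of subspaces with support size at most $tr$ whose sum contains every $D_i$. The \emph{load} of a coordinate $j$ is $\sum_{A:\,j\in\supp A}(1+\dim A)$, and the \emph{cost} of the cover is the sum of all loads. Let $F(Q)$ be the least cost of a cover with at most $Qm/r$ members. A basis of $\sum_iD_i$ chosen from $\bigcup_iD_i$ shows that $F(K_0)\le Bm$.

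Set $Q_0=K_0$ and $Q_{a+1}=Q_a+B/\xi(Q_a)$. Some $a\le B/\epsilon'$ satisfies $F(Q_a)-F(Q_{a+1})\le\epsilon'm$. Fix $Q=Q_a$, the corresponding constants, and a cover attaining $F(Q)$. Then $K$ is bounded in terms of $t,K_0,\epsilon$ and $b$.

Take a maximal family of disjoint sets $Y$ of size greater than $\xi r$, each of one of two kinds: $Y$ lies in the supports of two members $A,A'$, or $Y\subseteq\supp A$ and a nonzero word of $A$ vanishes on $Y$. There are at most $Bm/(\xi r)$ such sets.

To bound their total size, form a second cover. For each $Y$, replace the entries on $Y$ by zeros in the one or two members concerned, and add $(A+A')|_Y$ or $A|_Y$, respectively, as a new member. No load increases, and the load of each coordinate of each $Y$ decreases. The second cover has at most $Q_{a+1}m/r$ members. So the sets $Y$ have total size at most $\epsilon'm$.

Return to the first cover. Delete all the sets $Y$, and the at most $\epsilon'm$ coordinates of load greater than $M$. Then \emph{prune}: while some member has fewer than $\gamma r$ coordinates left in its support, delete them and discard the member. Pruning deletes at most $Q\gamma m=\epsilon'm$ coordinates. From now on, all vectors are restricted to the remaining coordinates. The remaining members are the tiles. They satisfy 1) and 2), with $\dim A\le M$, $|A|\ge\gamma r$, and $\xi$ in place of $b(K)$. Every coordinate lies in at most $M$ of their supports.

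\smallskip\noindent\textbf{Step 2: the map.}
Mark each tile independently with probability $\eta$. For each tile $A$, draw $J$ independent $M$-tuples of independent uniform coordinates of $\supp A$. The \emph{neighbors} of a tuple are the tiles other than $A$ whose supports meet it. Call $A$ \emph{regular} if restriction to each of its tuples is injective on $A$, and no two of its tuples have a common neighbor.

While the kernel of the restriction is nonzero, each new coordinate reduces it with probability at least $1-\xi/\gamma$. Two independent coordinates lie in a common tile other than $A$ with probability at most $M\xi/\gamma$. So $A$ is irregular with probability at most $(JM+J^2M^3)\xi/\gamma\le\eta$.

A tuple with $g\le M^2$ neighbors \emph{succeeds} if all of them are marked and an independent event of probability $\eta^{M^2-g}$ occurs. Given the tuples of a regular tile, they succeed independently, each with probability $\eta^{M^2}$. Call $A$ \emph{good} if it is regular and one of its tuples succeeds. This fails with probability at most $2\eta$.

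For a good tile $A$, choose an information set $T_A$ of $A$ within its first successful tuple. Define $\phi(c)_A$ as the word of $A$ that agrees with $c$ on $T_A$. For the other tiles, put $\phi(c)_A=0$. If $v\in\bigoplus A$ vanishes on all tiles that are marked or not good, then $\phi\pi(v)=v$.

For a regular tile, the distribution of the index of the first success does not depend on the tuples. Hence, for a fixed set $S$, the probability that $A$ is good and $T_A$ meets $S$ is at most $M|S\cap\supp A|/(\gamma r)$. Let $\A_i$ consist of the good tiles for which $T_A$ meets $\supp D_i$. Then $\E|\A_i|\le M^2t/\gamma\le\epsilon K/3$.

By Markov's inequality, there is an outcome in which $I=\{i:|\A_i|\le K\}$ has size at least $(1-\epsilon)m$, and at most $9\eta Qm/r$ tiles are marked or not good. Fix it. Then 4) holds, and $\mathrm{id}-\phi\pi$ has rank at most $9\eta MQm/r$.

\smallskip\noindent\textbf{Step 3: the errors.}
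For $i\in I$ and $c\in D_i$, the vector $c-\pi\phi(c)$ has weight at most $tr(K+1)$. Since $c$ is in the image of $\pi$, this vector is in the image of $\pi(\mathrm{id}-\phi\pi)$. Choosing a basis among all such vectors, we see that their supports together contain at most $tr(K+1)\cdot9\eta MQm/r=\epsilon'm$ coordinates. Delete these coordinates, prune once more, and restrict the tiles and the values of $\phi$ accordingly. Now 3) holds as well, and the set $X$ of all deleted coordinates has size at most $5\epsilon'm$.
\end{proof}

The next lemma produces checks whose average weight is about $r$ or less. We use the sunflower lemma~\cite{ER} in the following form. For all $K$ and $J$ there is $H$ such that any list of $H$ sets of size at most $K$ contains $J$ members whose pairwise intersections all equal one set, the \emph{core}. Repeated sets are allowed.

\begin{lemma}\label{lem:short}
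Let $K_0\ge1$ and $\epsilon>0$, and let $r$ be large enough in terms of $t,K_0,\epsilon$. Suppose that $m$ of the spaces $V_i$ have a sum of dimension at most $K_0m/r$. Then there are a set $X$ with $|X|\le\epsilon m$, linearly independent words $c_a\in\C^\perp$ with weights $\sigma_a\le tr$ outside $X$, and numbers $\kappa_a\in[0,1]$, such that
$$\sum_a\kappa_a\sigma_a\le\tau m\qquad\text{and}\qquad\sum_a\kappa_a\ge(1-\epsilon)\frac{\tau m}{r}.$$
\end{lemma}

\begin{proof}
We assume $\epsilon<1/5$ and prove the claim with $5\epsilon$ in place of $\epsilon$. Given $K$, put $\zeta=\epsilon/(8Kt^2)$ and $J=\lceil(K+K^2\zeta^{-K})/\zeta\rceil$, and take $H$ from the sunflower lemma. Choose $b=b(K)$ so that $KHb\le\epsilon/2$ and $K(K+t^2)b\le\epsilon/2$. Apply Lemma~\ref{lem:tiles} to the given spaces, and let $D=\sum_{i\in I}V_i$. We assume $r\ge K_1^2/\epsilon$. For $v\in\bigoplus A$, put $\|v\|=\sum_{A:\,v_A\ne0}|A|$.

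\smallskip\noindent\textbf{Step 1: each tile belongs to at most one recovery set of a symbol.}
Fix $i\in I$, and put $u_\ell=\phi(w_{i,\ell}-w_{i,1})$. For $A\in\A_i$, call $j\in\supp A$ \emph{typical} if it lies in no other tile of $\A_i$, and no nonzero difference $u_{\ell,A}-u_{\ell',A}$ vanishes at $j$. All but $(K+t^2)br\le\epsilon|A|/2$ coordinates of $\supp A$ are typical. For a typical $j$, property 3) shows that
$$u_{\ell,A}=u_{\ell',A}\iff w_{i,\ell}(j)=w_{i,\ell'}(j).$$
At most one of the values $w_{i,\ell}(j)$ is nonzero. So at least $t-1$ of the components $u_{\ell,A}$ equal a common word $u_A$. Suppose that $u_{\ell,A}\ne u_A$. At every typical $j$, the other $t-1\ge2$ values are equal, hence zero, and therefore $j\in S_{i,\ell}$.

Put $v_{i,\ell}=u_\ell-(u_A)_{A\in\A_i}$. We have shown that $v_{i,1},\dots,v_{i,t}$ are nonzero on disjoint sets of tiles, and that
$$\|v_{i,\ell}\|\le r/(1-\epsilon/2)\le(1+\epsilon)r.$$
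Their differences lie in $\phi(D)$. Outside $X$, the vector $f_i=w_{i,\ell}-\pi(v_{i,\ell})$ does not depend on $\ell$.

\smallskip\noindent\textbf{Step 2: a coordinate for almost every symbol.}
The vectors $w_{i,1}$ are independent. They differ from the $f_i$ by elements of a space of dimension at most $|X|+K^2m/r\le2\epsilon m$. So the matrix with rows $f_i$ has rank at least $(1-3\epsilon)m$. A nonzero term in a largest nonzero minor gives a set $I'\subseteq I$ of at least this size, and distinct coordinates $j_i\notin X$ with $f_i(j_i)\ne0$ for $i\in I'$.

For each $i\in I'$, renumber the recovery vectors so that $w_{i,\ell}(j_i)=0$ for all $\ell\in[\tau]$. Then $\pi(v_{i,\ell})$ is nonzero at $j_i$. Hence $v_{i,\ell}$ is nonzero on some tile $A_{i,\ell}$ whose support contains $j_i$. The tiles $A_{i,1},\dots,A_{i,\tau}$ are distinct.

\smallskip\noindent\textbf{Step 3: splitting the checks.}
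Erase each tile independently with probability $\zeta$, and let $D^*$ be the projection of $\phi(D)$ on the other tiles. Let $\omega(A)$ be the least $\|v\|$ over $v\in D^*$ with $v_A\ne0$. Put $\omega(A)=\infty$ if $A$ is erased or there is no such $v$. A triple $(i,\ell,\ell')$, with $i\in I'$ and distinct $\ell,\ell'\in[\tau]$, \emph{fails} unless
\begin{equation}
\omega(A_{i,\ell})+\omega(A_{i,\ell'})\le2(1+\epsilon)r.
\label{eq:split}
\end{equation}
Associate with the triple the word $v_{i,\ell}-v_{i,\ell'}\in\phi(D)$. This word is nonzero on at most $K$ tiles, among them $A_{i,\ell}$ and $A_{i,\ell'}$, and their sizes add up to at most $2(1+\epsilon)r$.

Fix a tile $A$, and consider the triples with $A_{i,\ell}=A$. A given tile $A'$ occurs as $A_{i,\ell'}$ in at most $br$ of them, because $j_i$ lies in both supports and determines the triple. While more than $Hbr$ of these triples remain, we can therefore remove a group of $J$ triples with distinct second tiles $A'_1,\dots,A'_J$, whose words $z_1,\dots,z_J$ have tile sets forming a sunflower. Its core contains $A$. Over all $A$, at most $KHbm\le\epsilon m/2$ triples are left ungrouped.

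Consider one group, and let $z_a^0$ be the part of $z_a$ on the core. Call $a$ \emph{cleared} if all tiles of $z_a$ outside the core are erased. These events are independent and have probability at least $\zeta^K$. Call $a$ \emph{new} if $z_a^0$ is not in the span of the $z_{a'}^0$ with $a'<a$ cleared. Being new depends only on earlier indices, and at most $K^2$ indices are both new and cleared. So the expected number of new indices is at most $K^2\zeta^{-K}$. Also, at most $K$ of the tiles $A'_a$ lie in the core.

Suppose that $a$ is not new, that $A'_a$ is outside the core, and that neither $A$ nor $A'_a$ is erased. Then the projection of $z_a^0$ lies in $D^*$, and so does the projection of $z_a-z_a^0$. These two words use disjoint sets of tiles. The first is nonzero on $A$ and the second on $A'_a$, so~(\ref{eq:split}) holds. The expected fraction of failures in the group is thus at most $3\zeta$.

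The expected number of failing triples, plus the expected total size of the erased tiles, is at most $(\epsilon/2+3\zeta t^2+\zeta Kt)m\le\epsilon m$. Fix an outcome within this bound, and add the supports of the erased tiles to $X$. Then $|X|\le2\epsilon m$. The set $I''$ of indices in $I'$ with no failing triple has size at least $(1-4\epsilon)m$.

For $i\in I''$, average~(\ref{eq:split}) over the pairs $\ell\ne\ell'$, which exist because $\tau\ge2$. The mean of the numbers $\omega(A_{i,\ell})$ is then at most $(1+\epsilon)r$. By convexity,
\begin{equation}
\sum_{\ell=1}^\tau\frac1{\omega(A_{i,\ell})}\ge\frac{\tau}{(1+\epsilon)r}.
\label{eq:harm}
\end{equation}

\smallskip\noindent\textbf{Step 4: choosing the words.}
Go through the tiles $A=A_{i,\ell}$, $i\in I''$, in nondecreasing order of $\omega(A)$. If a previously chosen word is nonzero on $A$, assign $A$ to one such word. Otherwise, choose a word of $D^*$ attaining $\omega(A)$, and assign $A$ to it. The chosen words $c_a^*$ are independent, and $\|c_a^*\|\le\omega(A)\le3r$ whenever $A$ is assigned to $c_a^*$. Let $c_a\in D$ be a preimage of $c_a^*$. By property 3), its weight outside $X$ satisfies $\sigma_a\le\|c_a^*\|$.

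Let $n_a$ count the pairs $(i,\ell)\in I''\times[\tau]$ with $A_{i,\ell}$ assigned to $c_a^*$, and put $\kappa_a=n_a/\|c_a^*\|$. The $j_i$ are distinct, so a tile $A$ occurs in at most $|A|$ pairs, and $\kappa_a\le1$. Finally, $\sum_a\kappa_a\sigma_a\le\sum_an_a\le\tau m$, while~(\ref{eq:harm}) gives $\sum_a\kappa_a\ge\tau|I''|/((1+\epsilon)r)\ge(1-5\epsilon)\tau m/r$.
\end{proof}

The last lemma is a weighted, asymptotic version of the selection in Theorem~\ref{thm:explicit}.

\begin{lemma}\label{lem:select}
Consider a sequence of linear $(k,n,r,t)$ batch codes with $k/r\to\infty$ and $k/n\to R\in(0,1]$. Fix $\theta,\mu,\lambda,\epsilon>0$ with $1-e^{-\lambda R}<(1-\epsilon)R$. Suppose that each code has a set $X$ with $|X|\le\epsilon k$, independent subspaces $B_a\subseteq\C^\perp$ with $\dim B_a\le t$ and $\sigma_a=|\supp B_a\setminus X|\le tr$, and numbers $\kappa_a\in[0,1]$, such that
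$$\sum_a\kappa_a\sigma_a\le\mu k\qquad\text{and}\qquad\sum_a\kappa_a\dim B_a\ge\theta k/r.$$
Then the penalty is at least $\big(\theta(1-e^{-\lambda/\mu})-o(1)\big)k/r$.
\end{lemma}

\begin{proof}
Put $z=\lambda/\mu$. Select each $B_a$ independently with probability $p_a=1-e^{-z\kappa_a}$, so that $\kappa_a(1-e^{-z})\le p_a\le z\kappa_a$. Let $U$ be the union of $X$ and the selected supports. By concavity, $\E|U\setminus X|\le n(1-e^{-\lambda k/n})$. The Efron--Stein inequality~\cite{BLM} bounds the variance of $|U|$ by $\sum_ap_a\sigma_a^2\le\lambda trk=o(k^2)$. Hence $|U|<k$ with probability $1-o(1)$.

The total dimension of the selected spaces has mean at least $\theta(1-e^{-z})k/r$, which tends to infinity. Its variance is at most $t$ times its mean. The claim follows from Chebyshev's inequality and Lemma~\ref{lem:dist}.
\end{proof}

\begin{theorem}\label{thm:main}
Fix $t\ge3$. Every sequence of linear $(k,n,r,t)$ batch codes, over arbitrary finite fields, with $r\to\infty$, $k/r\to\infty$ and $k/n\to R\in(0,1]$ satisfies
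\begin{equation}
d\le n-k+1-\big(\Phi_t(R)-o(1)\big)\frac kr,
\label{eq:main}
\end{equation}
where $\Phi_t$ is given by~(\ref{eq:phi}).
\end{theorem}

\begin{proof}
Fix $0<\lambda<L(R)$, then $\epsilon\in(0,1/2)$ with $1-e^{-\lambda R}<(1-\epsilon)R$, and a constant $T\ge1$. Put $N=\lceil Tk/r\rceil$. We distinguish three cases, and treat the corresponding subsequences separately.

\smallskip\noindent\textbf{Case 1: some $N$ of the spaces $V_i$ are independent.}
Apply Lemma~\ref{lem:select} to them, with $X=\emptyset$, $\kappa_a=1$, $\theta=\tau T$ and $\mu=t(T+1)$.

\smallskip
Outside Case 1, the sum $W$ of a maximal independent family of the $V_i$ has dimension at most $tTk/r$, and every $V_i$ contains a nonzero word of $W$. Apply Lemma~\ref{lem:tiles} to the $k$ lines spanned by these words, with $\epsilon/2$ and $b\equiv1$. The support of the $i$-th word contains a recovery set of $x_i$, say $S_{i,1}$. So for $i\in I$, the set $S_{i,1}$ is covered by $X$ and the supports of at most $K$ tiles.

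Divide the tiles into groups of at most $\epsilon k/(2Ktr)$ tiles each. When $k/r$ is large, $5K^2t/\epsilon$ groups suffice. Classify the indices $i\in I$ according to which groups meet $\A_i$. The number of classes is at most a constant $G=G(t,\epsilon,T)$. For each class, there is a set $X'$ of size at most $\epsilon k$ that contains $S_{i,1}$ for all $i$ in the class. The words $w_{i,\ell}-w_{i,1}$ of the class have weight at most $r$ outside $X'$.

\smallskip\noindent\textbf{Case 2: in some class, $N$ of these words are independent.}
Apply Lemma~\ref{lem:select} to them, with the set $X'$, $\kappa_a=1$, $\theta=T$ and $\mu=T+1$.

\smallskip\noindent\textbf{Case 3: no class has $N$ independent words.}
Then $\dim\sum_{i\in I}V_i\le GTk/r\le2GT|I|/r$. Lemma~\ref{lem:short} supplies the hypotheses of Lemma~\ref{lem:select} with $\theta=(1-\epsilon)^2\tau$ and $\mu=\tau$.

\smallskip
Altogether, the lower limit of $(n-k+1-d)\,r/k$ is at least
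$$\min\Big\{\tau T\big(1-e^{-\lambda/(t(T+1))}\big),\;\;T\big(1-e^{-\lambda/(T+1)}\big),\;\;(1-\epsilon)^2\tau\big(1-e^{-\lambda/\tau}\big)\Big\}.$$
As $T\to\infty$ and $\epsilon\to0$, the three terms tend to $\tau\lambda/t$, $\lambda$ and $\tau(1-e^{-\lambda/\tau})$. It remains to let $\lambda\to L(R)$.
\end{proof}

Since $L(R)>1$ and $1-e^{-1/\tau}>1/t$, the bound~(\ref{eq:main}) improves the constant in~(\ref{eq:zs}) at every positive rate. We now turn to its tightness.

\begin{example}\label{ex:grid}
The following construction is known~\cite{DGRS,FVY}. Place $k=r^\tau$ information symbols on the grid $[r]^\tau$, and add one parity symbol for each axis-parallel line. Then $n-k=\tau k/r$.

Serve the first copy of each requested symbol by the symbol itself. Serve each further copy by a line through it, reading the other $r-1$ points and the parity. Axis-parallel lines form no triangles. So each of the at most $t-2$ other sets already in use blocks at most one of the $t-1$ lines, and a free line exists. The penalty of this batch code is at most $\tau k/r$, and thus~(\ref{eq:main}) is tight for $R=1$.
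\end{example}

\begin{corollary}\label{cor:limit}
Let $R^*(r,t)$ be the supremum of the rates of linear $(k,n,r,t)$ batch codes over a given finite field. For fixed $t$,
$$\lim_{r\to\infty}r\big(1-R^*(r,t)\big)=\begin{cases}2/3,&t=2,\\ t-1,&t\ge3.\end{cases}$$
\end{corollary}

\begin{proof}
For $t=2$, combine Theorem~\ref{thm:two} with Example~\ref{ex:theta}, replacing $r$ by $r-1$ in the example if the characteristic divides $r-2$. For $t\ge3$, Example~\ref{ex:grid} has rate $r/(r+\tau)$. Conversely, suppose that $r(1-k/n)\le c<\tau$ along a sequence with $r\to\infty$. Direct sums of copies of a code preserve $r$, $t$ and the rate, so we may assume $k/r\to\infty$. This contradicts Theorem~\ref{thm:main} with $R=1$.
\end{proof}

At low rates, (\ref{eq:main}) is attained by codes with random supports and generic coefficients. Constructions of this kind are used for codes with locality in~\cite{GHSY,TBF}. For $R<1/t$ we have $L(R)<L(1/3)<4/3\le2\tau/t$. The inequality $1-e^{-u}\ge u-u^2/2$ then shows that $\Phi_t(R)=\tau L(R)/t$.

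\begin{theorem}\label{thm:tight}
Let $t\ge3$, $0<R<1/t$ and $\epsilon>0$. If $r$, then $n$, and then $|\ff|$ are large enough, there is a linear $(k,n,r,t)$ batch code with $k=\lfloor Rn\rfloor$ and
$$d\ge n-k+1-\big(\Phi_t(R)+\epsilon\big)k/r.$$
\end{theorem}

\begin{proof}
Fix a small $\alpha>0$ with $tR+3\alpha<1$. Give each of the $tk$ sets $S_{i,\ell}$ its own distinct coordinate, and add to it $r-1$ independent uniform coordinates.

A \emph{conflict} is a pair of intersecting sets of one symbol, or a set together with two sets of another symbol that it meets. For fixed $r$, there are $O(n)$ possible conflicts of the first kind, each of probability $O(1/n)$, and $O(n^2)$ of the second kind, each of probability $O(1/n^2)$. So with probability at least $1/2$ there are only $O(1)$ conflicts. Shrink every set involved in one to its own coordinate. No conflict remains. Any $t$ requests can then be given disjoint sets greedily, because each earlier choice blocks at most one set of a symbol.

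For $\rho\in\{R+2\alpha,\,1-\alpha\}$, put $b_\rho=\lceil\frac{n}{r-1}\ln\frac1{1-\rho-\alpha/2}\rceil$. Before shrinking, any fixed $b_\rho$ sets cover at least $(\rho+\alpha/2)n$ coordinates on average. By the bounded differences inequality~\cite{BLM}, they cover fewer than $(\rho+\alpha/4)n$ with probability at most $e^{-cn}$, where $c>0$ depends only on $\alpha$. There are $e^{O(n\log r/r)}$ such families. For large $r$ and $n$, we may therefore assume that any $b_\rho$ sets cover more than $\rho n$ coordinates, even after shrinking. Write $b_0=b_{R+2\alpha}$. Treating $b\le\alpha n$ and $b>\alpha n$ separately, we obtain:
\begin{equation}
\text{any $b$ sets with $b_0\le b\le\tau k$ cover more than $(R+\alpha)n+b$ coordinates.}
\label{eq:expand}
\end{equation}

Let $w_{i,\ell}$ have distinct indeterminates as its entries on $S_{i,\ell}$, and zeros elsewhere. These $tk$ vectors are independent, because their own coordinates form a system of distinct representatives. Let $D$ be the span of the differences $w_{i,\ell}-w_{i,\ell'}$, so that $\dim D=\tau k$. Fix a set $U$ of size $k+\lceil\tau b_0/t\rceil\le(R+\alpha)n$. We claim that $\dim D(U)\le\tau b_0/t$.

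Restrict the vectors to $[n]\setminus U$, and call a minimal dependent family a \emph{circuit}. By Hall's theorem, a circuit covers fewer coordinates than it has members, so it spans all vectors on those coordinates. Thus a union of circuits with $b$ members covers at most $b$ coordinates outside $U$. By~(\ref{eq:expand}), either $b<b_0$ or $b>\tau k$. Let $\B$ be the union of all circuits with at most $\tau k$ members. Adding them one at a time and using $2b_0\le\tau k$, we see that $|\B|<b_0$.

For each $i$, set aside one vector $w_{i,\ell_i}$, taken from $\B$ if possible. At most $\tau b_0/t$ members of $\B$ remain, and every dependency among the $\tau k$ remaining restrictions involves only those members. So these restrictions have rank at least $\tau k-\tau b_0/t$. The same lower bound holds for the restricted differences $w_{i,\ell}-w_{i,\ell_i}$, as the substitution $w_{i,\ell_i}=0$ shows. This proves the claim.

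Over a large field, assign values to the indeterminates that preserve these finitely many ranks. On $D^\perp$, the projection on each such $U$ has rank at least $k$, and so does the map $y\mapsto x=(\langle w_{i,1},y\rangle)_{i\in[k]}$. Since the field is large, there is a $k$-dimensional subspace $\C\subseteq D^\perp$ on which all these maps are injective. It is a batch code with information vector $x$, and $d\ge n-|U|+1$. For small $\alpha$ and large $r$ and $n$, we have $\lceil\tau b_0/t\rceil\le(\tau L(R)/t+\epsilon)k/r$.
\end{proof}

For $R<1/t$ we have $\Phi_t(R)<\tau\ln(t/\tau)<1$. So for small $\epsilon$, these codes have a larger distance than the bound of~\cite{RPDV,WZ} allows for any systematic code with the same parameters.

\section{Numerical Results}

Table~\ref{tab:rate} compares the rate bound implied by~(\ref{eq:zs}) with the better of Corollary~\ref{cor:rate} and Theorem~\ref{thm:two}. These values hold for every length.

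\begin{table}[h]
\centering
\begin{tabular}{l|cccc|cccc}
\hline\hline
&\multicolumn{4}{c|}{$r=3$}&\multicolumn{4}{c}{$r=5$}\\
&$t=2$&$t=3$&$t=5$&$t=10$&$t=2$&$t=3$&$t=5$&$t=10$\\\hline
From (\ref{eq:zs})&0.833&0.778&0.733&0.700&0.900&0.867&0.840&0.820\\
This work&0.800&0.741&0.634&0.509&0.875&0.840&0.766&0.672\\
\hline\hline
\end{tabular}
\caption{Upper bounds on the rate $k/n$.}
\label{tab:rate}
\end{table}

Table~\ref{tab:phi} lists the coefficient of $k/r$ in the penalty, in the regime of Theorem~\ref{thm:main}. Our proof of that theorem needs $r$ to be very large in terms of $t$. For moderate $r$, the bounds of Section~III should be used.

\begin{table}[h]
\centering
\begin{tabular}{l|c|ccccccc}
\hline\hline
&From (\ref{eq:zs})&$R=0.1$&$R=0.3$&$R=0.5$&$R=0.7$&$R=0.9$&$R=0.99$&$R=1$\\\hline
$t=3$&0.667&0.702&0.793&0.924&1.147&1.443&1.805&2\\
$t=5$&0.800&0.843&0.951&1.109&1.376&1.890&2.750&4\\
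$t=10$&0.900&0.948&1.070&1.248&1.548&2.227&3.632&9\\
\hline\hline
\end{tabular}
\caption{The earlier coefficient $(t-1)/t$ and the new coefficient $\Phi_t(R)$.}
\label{tab:phi}
\end{table}

\end{document}
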